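# Recovering Score Distributions from Two Comparisons per Item Using Position Bias and Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for the scores in a pairwise choice model usually require the number of comparisons per item to grow. We study the opposite extreme, in which each item is compared only with its predecessor and its successor. Under the plain Bradley–Terry model, such data do not even bound the variance of the scores. We prove that position bias and ties remove this obstruction. In the gated model recently proposed for LLM judges, for every compactly supported score distribution and almost every value of the bias parameters, two comparisons per item identify the distribution, the position bias and the citation probability. This holds even against alternatives with an arbitrary citation rule. For the home-advantage, Rao–Kupper, cumulative-logit and Davidson models, there are no exceptional parameters other than plain Bradley–Terry. We also characterize the bounded-degree designs that allow consistent estimation. Every connected design qualifies, including a single path.

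## 1 Introduction

Picture a grader who works through a pile of essays and compares each one only with the previous one. No essay is seen more than twice, so no individual score can be estimated consistently. We may still want to audit the process. How are the scores distributed? How much does the grader favor the first position? When does it decline to name a winner?

Arnaudo, Bennouna and Martin (2026) need such quantities for feature discovery. Their LLM judge first decides whether to cite a feature and then picks a winner, with a position bias. They assess features through the spread of the scores and the correlations between features. Their consistency theorem requires every pair to be compared, whereas their experiments give each item a fixed number of comparisons. In that regime the scores are incidental parameters (Neyman and Scott, 1948), and it is unclear whether the population quantities can be learned at all.

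There are reasons to expect that they cannot. Two ratings of an item on a finite scale reveal only finitely many functionals of the score distribution. A chain of comparisons reveals infinitely many, but under plain Bradley–Terry they still leave the variance unbounded (Proposition 1).

**Contributions.** Our idea is to use position bias as a source of information. When a judge is biased, its outcome probabilities contain both a symmetric operator and the conjugate of that operator by the unknown strengths. A chain reveals this pair up to a change of orthonormal basis, and the strengths then solve a linear equation. Ties play the same role in the classical models. The main work is to show that this equation has only one solution up to scale.

This gives identification from two comparisons per item in the gated model (Theorem 1) and in the classical models (Theorem 2). The score distribution may be discrete, continuous or singular. Theorem 3 gives a necessary and sufficient condition on the design and shows that one comparison per item is never enough. Section 4 derives consequences for feature discovery and shows that the exceptions in Theorem 1 occur.

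## 2 Related work

**Growing numbers of comparisons.** Uniform consistency of estimated scores goes back to Simons and Yao (1999). Fang et al. (2026) survey the area, and Han, Luo and Xu (2026) treat general graphs. Jadbabaie, Makur and Shah (2020) estimate the score density by first estimating individual scores. These results require the information per item to diverge.

**Fixed numbers of comparisons.** The closest work is by Diel, Le Corff and Lerasle (2020) and Le Corff, Lerasle and Vernet (2018). They treat the scores as i.i.d., allow as few as two games per player, and cover home advantage and ties. Their guarantees concern a limiting Kullback–Leibler risk, which measures the fit to the law of the outcomes. To our knowledge, it was not known whether that law determines the score distribution at two games per player. Theorem 2 and Proposition 1 answer this for those models when the presentation order is randomized. Varin and Firth (2024) use empirical Bayes to tune a ridge penalty in paired comparisons.

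**Latent-variable identification.** Allman, Matias and Rhodes (2009) and Jochmans (2024) identify finitely many latent classes. Diegert and Jochmans (2024) treat continuous heterogeneity in exchangeable dyadic arrays. Here the latent variable may be continuous, the outcomes are finite, and each item has two neighbors.

**Borrowed tools.** Passing from equal path statistics to a unitary equivalence is standard; see Grohe, Rattan and Seppelt (2022). The conjugation identity is a form of the detailed balance behind Rank Centrality (Negahban, Oh and Shah, 2017). We also use total positivity (Gantmacher and Krein, 2002), a low-rank multiplicity argument familiar from Hankel operators, and subharmonicity of spectra in the manner of Vesentini and Aupetit (Aupetit, 1991).

## 3 Method

**Comparison data.** Items have i.i.d. scores drawn from an unknown distribution $\mu$, independently of the comparison graph. Throughout, $\mu$ has compact support and mean zero. For each edge, a recorded fair coin decides which item is shown first. If the first item has score $s$ and the second has score $t$, the outcome is $o$ with probability $P_o(s,t)$. Outcomes are independent given the scores. We write $\Delta=s-t$, and $\sigma$ for the sigmoid.

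**Statistical choice models.** A *gated judge* has a position bias $\beta$ and a continuous symmetric gate $g(s,t)\in(0,1]$:

$$
P_0=1-g,\qquad P_+=g\,\sigma(\Delta+\beta),\qquad P_-=g\,\sigma(-\Delta-\beta).
$$

Arnaudo et al. use the *log-cosh gate*

$$
g=\sigma\big(\log(2\cosh\Delta)+\gamma\big)=\frac{\cosh\Delta}{\cosh\Delta+a},\qquad a=\tfrac12e^{-\gamma}.
$$

An *ordinal judge* has outcomes $0,\dots,m$, with $\mathbb P(o\ge j)=\sigma(\Delta+b_j)$ and $b_1>\dots>b_m$. The case $m=1$ is Bradley–Terry with home advantage, and $m=2$ is the model of Rao and Kupper (1967) with an optional order effect. Plain Bradley–Terry is $m=1$, $b_1=0$.

A *Davidson judge* (Davidson, 1970) gives win, loss and tie probabilities proportional to $e^{\Delta/2}$, $e^{-\Delta/2}$ and $\nu>0$.

**Chain probabilities.** We identify a kernel $A$ with the operator $Ah(s)=\int A(s,t)h(t)\,d\mu(t)$ on real $L^2(\mu)$. Consider a path of $\ell$ comparisons with prescribed presentation orders. The probability of a given sequence of outcomes is

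$$
\langle 1,W_1\cdots W_\ell\,1\rangle, \tag{1}
$$

where each $W_i$ is $P_o$ or $P_o^*$, according to the order on edge $i$. A *model* is a score distribution together with a judge. Two models are *chain-equivalent* if all the numbers (1) agree.

Let $X$ be multiplication by $e^s$. For a kernel $A$, put $A^X=XAX^{-1}$, which has kernel $e^\Delta A$. For a gated judge define

$$
M(s,t)=\frac{g(s,t)}{\cosh\Delta+\cosh\beta}.
$$

Since $2(\cosh\Delta+\cosh\beta)=(e^\Delta+e^\beta)(1+e^{-\Delta-\beta})$, we have

$$
P_+=e^\beta P_-^X,\qquad 2P_+=e^\beta M+M^X,\qquad 2P_-^*=e^{-\beta}M+M^X. \tag{2}
$$

The first identity will determine $\beta$. When $\beta\ne0$, the other two can be solved for $M$ and $M^X$.

**Parameter estimation.** Enumerate the patterns $w_1,w_2,\dots$ of orders and outcomes along a path, and let $p_w(\theta)$ be the probability (1) under a model $\theta$. For each $\ell$, take a largest family of vertex-disjoint paths with $\ell$ edges. For a pattern $w$ of that length, let $\hat p_w$ be $2^\ell$ times the fraction of these paths showing $w$, or zero if the family is empty. Set

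$$
\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\ \sum_i2^{-i}\min\big\{1,|\hat p_{w_i}-p_{w_i}(\theta)|\big\}. \tag{3}
$$

Here $\Theta$ consists of all centered distributions on a fixed interval $[-B,B]$, paired with a compact set of log-cosh, ordinal or Davidson judges. Distributions carry the weak topology.

**Theoretical guarantees.** Call an operator *simple* if it is injective and all its eigenspaces are one-dimensional.

**Theorem 1 (Gated judges).** *Let $(\mu,\beta,g)$ and $(\mu',\beta',g')$ be chain-equivalent gated models.*

*(a) Always $\beta'=\beta$. If $\beta\neq0$ and both gates are log-cosh, then also $\gamma'=\gamma$.*

*(b) If $\beta\ne0$ and $M$ is simple on $L^2(\mu)$, then $\mu'=\mu$ and $g'=g$ on $(\operatorname{supp}\mu)^2$. No further condition on the second model is needed.*

*(c) Fix any $\mu$ and let $g$ be log-cosh. For almost every $\beta$, the hypothesis of (b) holds for all but countably many $\gamma$.*

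**Theorem 2 (Classical judges).** *For every $\mu$:*

*(a) If an ordinal model is not plain Bradley–Terry, no other ordinal model is chain-equivalent to it.*

*(b) No two distinct Davidson models are chain-equivalent.*

**Theorem 3 (Designs).** *Let the graphs $G_n$ have maximum degree at most $D$. Let $N_n(\ell)$ be the number of items in components with at least $\ell$ items.*

*(a) If $N_n(\ell)\to\infty$ for every $\ell$, then $\hat\theta$ is consistent at every point of $\Theta$ identified by Theorem 1(b) or Theorem 2. For log-cosh judges, $(\hat\beta,\hat\gamma)$ is consistent whenever $\beta\ne0$.*

*(b) Otherwise, for every judge in the three families, there are centered distributions $\mu\ne\mu'$ on $[-B,B]$ that no sequence of tests distinguishes consistently.*

In particular, $n-1$ comparisons along a path suffice, while disjoint pairs never do. All proofs are in Appendix A.

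## 4 Application to feature discovery

**Several features.** Suppose that each item has $K$ scores with an arbitrary joint law. Each comparison returns one outcome per feature, independently given the scores.

**Corollary 1.** *If each feature satisfies Theorem 1(b) or Theorem 2, then the chain probabilities determine the joint law of every pair of scores. In particular, they determine the covariance matrix of the features.*

**Calibrated intervals.** Individual scores remain uncertain, but their uncertainty can be learned. Fix a radius $R$ and a level $\alpha$. Compute the posterior of $s_i$ under $\hat\theta$, using the comparisons within distance $R$ of item $i$.

**Corollary 2.** *If $\hat\theta$ is consistent as in Theorem 3(a) and $\mu$ has no atoms, the equal-tailed $1-\alpha$ posterior interval covers $s_i$ with probability tending to $1-\alpha$, uniformly in $i$.*

Coverage here averages over the scores as well as the outcomes.

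**Finitely many levels.** The ground-truth features in the synthetic experiment of Arnaudo et al. take finitely many values. In that case the rate is parametric.

**Corollary 3.** *Under Theorem 1(b), suppose that $\mu$ has a known finite number of atoms and that $G_n$ is connected with bounded degree. Then $\beta$, the atoms, their masses and the gate on the atoms can be estimated with error $O_P(n^{-1/2})$.*

**Limits.** Neither exception in Theorem 1 can be removed.

**Proposition 1.**

*(a) For $\beta=0$ and any constant gate, including plain Bradley–Terry, there are chain-equivalent score distributions with unbounded variances.*

*(b) There is a log-cosh model with $\beta\neq0$ and three atoms that is chain-equivalent to a gated model with a different score distribution.*

## 5 Conclusion

Position bias and ties make the whole score distribution recoverable at the smallest possible degree. In particular, a judge whose position bias has been removed can be harder to audit from a chain than the original judge.

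Several questions remain open. We have no rate for distributions with infinite support. We do not know whether the log-cosh model is identified within its own family at $\beta=0$ or at the other exceptional parameters. We also do not know whether chains determine the joint law of three or more features.

## Appendix A. Statistical model theory

### A.1 Notation and external tools

Write $n_c(\Delta)=1/(\cosh\Delta+c)$, and let $J$ be the operator with kernel $1$. For a continuous positive kernel $T$, define the growth rate

$$
r(T)=\limsup_{\ell\to\infty}\langle1,T^\ell1\rangle^{1/\ell}\in(0,\infty).
$$

It is homogeneous and monotone in the kernel. Also $r(T^X)=r(T)$, because $e^s$ is bounded above and below on the support. If $T$ is a fixed linear combination of outcome operators and their adjoints, then $r(T)$ is determined by the chain probabilities.

**Fact 1 (Jentzsch).** For a bounded, symmetric, almost everywhere positive kernel on a finite measure space, the operator norm is an eigenvalue of multiplicity one. Its eigenfunction is positive almost everywhere, and all other eigenvalues have smaller modulus.

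**Fact 2 (Fourier transform).** For $c=\cos\vartheta\in(-1,1]$, the Fourier transform of $n_c$ is $2\pi\sinh(\vartheta\xi)/(\sin\vartheta\,\sinh\pi\xi)$, read as a limit at $\vartheta=0$. It is positive, so $\langle h,n_ch\rangle>0$ for every nonzero $h\in L^2(\mu)$.

**Fact 3 (Determinants).** Let $C_k=\{s_1<\dots<s_k\}\subset\mathbb R^k$.

- *Cauchy.* For $s,t\in C_k$, we have $\det[\operatorname{sech}((s_i-t_j)/2)]>0$.
- *Andréief.* $\int_{C_k}\det[u_j(s_i)]\det[v_j(s_i)]\,d\mu^{\otimes k}=\det[\langle u_i,v_j\rangle]$.
- *Sylvester.* In a $(k+1)\times(k+1)$ matrix, consider the four minors obtained by bordering the leading $(k-1)\times(k-1)$ block with one row and one column. Their $2\times2$ determinant equals the leading minor times the full determinant.

**Fact 4 (Simon, 2005; Ransford, 1995).** If $t\mapsto A_t$ is holomorphic in Hilbert–Schmidt norm, the regularized determinant $\det_2(I-zA_t)$ is jointly holomorphic and equals $1$ at $z=0$. Its zeros in $z$ are the reciprocals of the nonzero eigenvalues, with algebraic multiplicity. A subharmonic function on a planar domain that equals $-\infty$ on a real set of positive length is identically $-\infty$.

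**Lemma 1 (Injectivity).** *Let $q$ be positive, real-analytic and integrable on $\mathbb R$. If $\mu$ has infinite support, the kernel $q(s-t)$ is injective on $L^2(\mu)$.*

*Proof.* Suppose that $q*(h\mu)$ vanishes $\mu$-almost everywhere. This function is real-analytic, and the support has an accumulation point, so it vanishes on $\mathbb R$. Since $\hat q(0)>0$, the entire function $\widehat{h\mu}$ vanishes near zero. Hence $h=0$. ∎

### A.2 Rigidity

Let $A$ be a continuous, positive, symmetric kernel. We call $A$ *rigid* for $\mu$ if every bounded self-adjoint solution of

$$
ZA=A^XZ \tag{4}
$$

is a multiple of $X$.

**Lemma 2 (Rigidity identifies the model).** *Let $A$ be rigid for $\mu$, and let $A'$ be a continuous, positive, symmetric kernel on $\operatorname{supp}\mu'$. Suppose that $\langle1,w1\rangle=\langle1,w'1\rangle$ for every word $w$ in $A,A^X,(A^X)^*$, where $w'$ is the corresponding word in the second model. Then $\mu'=\mu$ and $A'=A$. Moreover, the vectors $w1$ span a dense subspace of $L^2(\mu)$.*

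*Proof.* Let $\Pi$ be the orthogonal projection onto the closed span of the $w1$. It commutes with $A$ and $A^X$, so $\Pi X\Pi$ is a nonzero self-adjoint solution of (4). It is therefore a nonzero multiple of $X$, which forces $\Pi=I$.

The vectors $w1$ and $w'1$ have the same Gram matrix. Hence $U(w1)=w'1$ defines an isometry $U:L^2(\mu)\to L^2(\mu')$. It satisfies $U1=1$ and $Uw=w'U$. The words are closed under adjoints, so also $U^*w'=wU^*$.

The operators

$$
Z=U^*X'U,\qquad \tilde Z=U^*X'^{-1}U
$$

are positive and invertible. They satisfy $ZA=A^XZ$ and $A\tilde Z=\tilde ZA^X$. Thus $Z$ and $\tilde Z^{-1}$ both solve (4), and both are positive multiples of $X$. In particular, $\tilde ZZ$ is a scalar.

Let $\phi'$ be the positive leading eigenfunction of $A'$. By Fact 1, suitable multiples of $A'^\ell1$ converge to $\phi'$, and suitable multiples of $X'A'^\ell X'^{-1}1$ converge to $X'\phi'$. So both limits lie in the range of $U$. For $\phi=U^*\phi'$, this gives $UZ\phi=X'\phi'$ and then $\tilde ZZ\phi=\phi$. Therefore $\tilde Z=Z^{-1}$.

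For every $h$ we now have

$$
\|X'^{1/2}Uh-X'^{-1/2}UZh\|^2=\langle h,Zh\rangle-2\langle h,Zh\rangle+\langle Zh,\tilde ZZh\rangle=0.
$$

Hence $X'U=UZ=\kappa UX$ for some $\kappa>0$. It follows that $\int e^{js}d\mu'=\kappa^j\int e^{js}d\mu$ for all $j\ge0$, so $\mu'$ is a translate of $\mu$. Both are centered, so $\mu'=\mu$ and $\kappa=1$. Finally, $U$ fixes every polynomial in $e^s$, so $U=I$ and $A'=A$. ∎

**Lemma 3 (Simple kernels are rigid).** *If $A$ is simple on $L^2(\mu)$, it is rigid for $\mu$.*

*Proof.* Let $(\phi_j)$ be an orthonormal eigenbasis with $\phi_1>0$, and let $Z$ be a self-adjoint solution of (4). Then $X^{-1}Z$ commutes with $A$, so $Z\phi_j=f_jX\phi_j$ for scalars $f_j$. Self-adjointness gives

$$
(f_i-f_j)\langle\phi_i,X\phi_j\rangle=0.
$$

Thus the closed span of $\{\phi_j:f_j=f_1\}$ is invariant under $X$. It contains $p(X)\phi_1$ for every polynomial $p$, and these vectors are dense. Hence $Z=f_1X$. ∎

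### A.3 The classical kernels

For $c>1$, the kernel $n_c$ need not be positive definite, and we do not establish that it is simple. Instead, we use the fact that two totally positive kernels built from it are translates of each other.

**Lemma 4.** *For every $c\ge0$ and every $\mu$, the kernel $A=n_c$ is rigid.*

*Proof.* **Case $0\le c\le1$.** By Fact 2, $A$ is injective and its eigenvalues are positive. Let $Au=\lambda u$ with $u\neq0$, and put $v=Xu$. The identity $(\cosh\Delta+c)n_c=1$ reads

$$
J=\tfrac12\big(XAX^{-1}+X^{-1}AX\big)+cA.
$$

Taking the quadratic form at $v$ gives

$$
\langle v,1\rangle^2=\lambda\|v\|^2+c\langle v,Av\rangle>0.
$$

So the functional $u\mapsto\langle Xu,1\rangle$ is injective on every eigenspace. Hence $A$ is simple, and Lemma 3 applies.

**Case $c=\cosh b$ with $b>0$.**

*Step 1: reduction to irreducibility.* Let $Z$ be a self-adjoint solution of (4). The self-adjoint operator $\hat Z=X^{-1/2}ZX^{-1/2}$ commutes with $E=X^{1/2}AX^{-1/2}$, and hence with $E^*$. Since

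$$
\cosh\Delta+\cosh b=2\cosh\tfrac{\Delta+b}2\cosh\tfrac{\Delta-b}2,
$$

the operator $S=e^{-b/2}E+e^{b/2}E^*$ has kernel $\operatorname{sech}\frac{\Delta+b}2$, and $S^*$ has kernel $\operatorname{sech}\frac{\Delta-b}2$. Every spectral projection $\Pi$ of $\hat Z$ commutes with $S$ and $S^*$. It suffices to show that $\Pi$ is $0$ or $I$.

*Step 2: a basis with positive determinants.* The operator $S^*$ is injective, by Cauchy's determinant for finite support and by Lemma 1 otherwise. So $SS^*$ has an orthonormal eigenbasis $(u_j)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$.

Let $k\le\dim L^2(\mu)$. The $k$-th exterior power of $S$ acts on $L^2(C_k,\mu^{\otimes k})$ with kernel $\det[S(s_i,t_j)]>0$. Hence the exterior power of $SS^*$ also has a positive kernel. By Fact 1, its leading eigenvalue $\lambda_1\cdots\lambda_k$ has multiplicity one. Consequently the $\lambda_j$ are distinct, and we can choose signs so that

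$$
\Omega_k(s):=\det[u_j(s_i)]_{i,j\le k}>0
$$

almost everywhere on $C_k$, for every $k$.

Put $h_j=\lambda_j^{-1}S^*u_j$, and extend $u_j$ to the whole real line by

$$
u_j(s)=\int\operatorname{sech}\tfrac{s-t+b}{2}\,h_j(t)\,d\mu(t).
$$

The Cauchy and Andréief identities show first that $\det[h_j(t_i)]_{i,j\le k}>0$ almost everywhere on $C_k$. Applied again, they show that $\Omega_k>0$ at *every* point of $C_k$. The extension also satisfies

$$
u_j(\,\cdot-2b)=S^*h_j\quad\text{in }L^2(\mu). \tag{5}
$$

*Step 3: a monotone ratio.* Suppose that $u_{k+1}$ exists. Let $\tilde\Omega_k$ be the determinant $\Omega_k$ with $u_k$ replaced by $u_{k+1}$.

Let $s,s'\in C_k$ differ only in coordinate $i$, with $s_i<s_i'$. Sylvester's identity gives

$$
\Omega_k(s)\tilde\Omega_k(s')-\tilde\Omega_k(s)\Omega_k(s')=\Omega_{k-1}(s\setminus s_i)\,\Omega_{k+1}(s\cup s_i')>0.
$$

Here the arguments are listed in increasing order, and $\Omega_0=1$. Reordering introduces no sign, because $s_i$ and $s_i'$ are adjacent.

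Thus $\tilde\Omega_k/\Omega_k$ is strictly increasing in each coordinate. Write $s^-=(s_1-2b,\dots,s_k-2b)$. We can move from $s^-$ to $s$ within $C_k$ by raising the coordinates one at a time, starting with the largest. Therefore

$$
\Omega_k(s^-)\tilde\Omega_k(s)-\Omega_k(s)\tilde\Omega_k(s^-)>0\quad\text{on }C_k. \tag{6}
$$

*Step 4: contradiction.* The eigenvalues of $SS^*$ are distinct, so each $u_j$ lies in the range or the kernel of $\Pi$. By (5), its translate $u_j(\cdot-2b)$ lies in the same subspace.

If $\Pi$ is neither $0$ nor $I$, there is a $k$ such that $u_1,\dots,u_k$ lie in one of these subspaces and $u_{k+1}$ lies in the other. Integrate (6) against $\mu^{\otimes k}$. By Andréief's identity, each term becomes a determinant of inner products whose last column is zero. So the integral vanishes. But $C_k$ has positive measure, which contradicts (6). ∎

### A.4 The log-cosh kernel

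For the log-cosh gate, with $c=\cosh\beta$, the kernel $M$ is

$$
M_{a,c}=\frac{\cosh\Delta}{(\cosh\Delta+a)(\cosh\Delta+c)}.
$$

Actual judges with $\beta\neq0$ have $a>0$ and $c>1$. We first prove simplicity in a region that corresponds to no judge, and then continue analytically.

**Lemma 5 (An auxiliary region).** *If $-\frac14<a<0$ and $\frac14<c<\frac12$, then $M_{a,c}$ is simple for every $\mu$.*

*Proof.* Write $M=M_{a,c}$. Partial fractions give $M=(cn_c-an_a)/(c-a)$, which is strictly positive definite by Fact 2. Using $\cosh^2\Delta=\frac12(1+\cosh2\Delta)$, we obtain

$$
\cosh\Delta-(a+c)=\tfrac12\cosh(2\Delta)\,M+Q,\qquad
Q=\frac{c(\frac12-c^2)\,n_c-a(\frac12-a^2)\,n_a}{c-a}.
$$

The kernel $Q$ is also positive definite.

Let $Mu=\lambda u$ with $u\ne0$, and put $v=X^2u$. The kernel $\cosh(2\Delta)M$ corresponds to $\frac12(X^2MX^{-2}+X^{-2}MX^2)$, whose quadratic form at $v$ is $\lambda\|v\|^2$. Therefore

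$$
\langle v,e^s\rangle\langle v,e^{-s}\rangle=(a+c)\langle v,1\rangle^2+\tfrac12\lambda\|v\|^2+\langle v,Qv\rangle>0.
$$

So $u\mapsto\langle X^2u,e^s\rangle$ is injective on every eigenspace. ∎

The continuation needs care, because an eigenvalue can disappear into zero as the parameters move. The next lemma shows that a persistent multiple eigenvalue cannot do so on a set of positive length.

**Lemma 6 (Continuation).** *Let $A_t$ be a holomorphic family of Hilbert–Schmidt operators on a planar domain, self-adjoint for real $t$. Suppose that all nonzero eigenvalues have multiplicity one for $t$ in a real set of positive length. Then this holds for all but countably many $t$.*

*Proof.* Put $F(z,t)=\det_2(I-zA_t)$. The analytic set $\{F=\partial_zF=0\}$ is the union of a countable set and a closed analytic set $\Sigma$ of pure dimension one. It suffices to show that $\Sigma$ is empty. Define

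$$
\psi(t)=\max\{-\log|z|:(z,t)\in\Sigma\},
$$

with value $-\infty$ if there is no such $z$. Since $\Sigma$ is closed and $|z|\,\|A_t\|\ge1$ on it, the maximum is attained and $\psi$ is upper semicontinuous.

Suppose that $(z_0,t_0)$ attains the maximum. The function $F(\cdot,t_0)$ is not identically zero. By Weierstrass preparation, $\Sigma$ is locally the zero set of a monic polynomial in $z$ with coefficients holomorphic in $t$. Its roots $z_1(t),\dots,z_m(t)$ all equal $z_0$ at $t_0$. Near $t_0$,

$$
\psi(t)\ge-\frac1m\log\big|z_1(t)\cdots z_m(t)\big|.
$$

The right side is harmonic, and equality holds at $t_0$. Thus $\psi$ satisfies the local sub-mean inequality and is subharmonic.

By hypothesis, $\psi=-\infty$ on a set of positive length. Fact 4 gives $\psi\equiv-\infty$, so $\Sigma$ is empty. ∎

### A.5 Proofs of the theorems

**Proof of Theorem 1.**

*(a)* By (2), $e^\beta=r(P_+)/r(P_-)$, so $\beta'=\beta$. If $\beta\ne0$, then

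$$
M=\frac{P_+-P_-^*}{\sinh\beta},\qquad M^X=2P_+-e^\beta M, \tag{7}
$$

with the same coefficients in both models.

Suppose that both gates are log-cosh, and put $c=\cosh\beta$. For $x>0$, define

$$
L_x=\frac{xP_0-M}{c},\qquad L_x^\sharp=2M^X-L_x.
$$

By (7), their moments $\langle 1,L_x^\ell1\rangle$ and $\langle 1,(L_x^\sharp)^\ell1\rangle$ agree in the two models.

In the first model, at $x=1/a$, their kernels are $n_an_c$ and $e^{2\Delta}n_an_c$. Hence $r(L_x)=r(L_x^\sharp)$. The second model similarly gives $r(L_{x'})=r(L_{x'}^\sharp)$ at $x'=1/a'$.

Suppose that $x<x'$. In the first model,

$$
L_{x'}=L_x+\frac{x'-x}{c}P_0\ge(1+\varepsilon)L_x
$$

pointwise for some $\varepsilon>0$, so $r(L_{x'})>r(L_x)$. In the second model, $L_x^\sharp=L_{x'}^\sharp+\frac{x'-x}{c}P_0'$, so $r(L_x^\sharp)>r(L_{x'}^\sharp)$. These inequalities contradict the two equalities. By symmetry, $a=a'$.

*(b)* By (7), the hypothesis of Lemma 2 on words holds with $A=M$. Lemma 3 gives rigidity. Thus $\mu'=\mu$ and $M'=M$, and hence $g'=g$ on the support.

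*(c)* The operator $M_{a,c}$ is holomorphic in each parameter on $\mathbb C\setminus(-\infty,-1]$. Lemma 6 remains true for these families, at real parameters, with its hypothesis and conclusion replaced by "simple". Indeed, for infinite support, injectivity always holds by Lemma 1. For finite support, the determinant is holomorphic and not identically zero.

Fix $a\in(-\frac14,0)$. Lemmas 5 and 6 show that $M_{a,c}$ is simple for all but countably many $c>1$.

The set of non-simple parameters is measurable. It consists of the projection of a closed set $\{F=\partial_zF=0\}$, together with the zeros of the determinant when the support is finite. By Fubini's theorem, for almost every $c>1$, the operator is simple for almost every $a\in(-\frac14,0)$.

For each such $c$, apply Lemma 6 in the variable $a$. It gives simplicity for all but countably many $a>0$. Substituting $c=\cosh\beta$ and $a=\frac12e^{-\gamma}$ finishes the proof. ∎

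**Proof of Theorem 2.**

*(a)* Recording only whether $o\ge j$ gives a gated judge with $g\equiv1$ and bias $b_j$. Theorem 1(a) identifies each $b_j$. Choose $j$ with $b_j\ne0$. The corresponding kernel $M$ is $n_{\cosh b_j}$, which is rigid by Lemma 4. Equation (7) and Lemma 2 identify $\mu$.

*(b)* Replace each score $s$ by $s/2$. In these coordinates, put $A=\frac12n_{\nu/2}$. The tie operator is $\nu A$ and the win operator is $A^X$. The ratio of their growth rates identifies $\nu$. Lemmas 4 and 2 then identify $\mu$. ∎

**Proof of Theorem 3.** We may assume that $D\ge2$.

*(a)* In a component with at least $D^\ell$ items, every vertex starts a path with $\ell$ edges. Greedily choose such vertices at pairwise distance greater than $2\ell$. This gives at least $N_n(D^\ell)/D^{2\ell+1}$ vertex-disjoint paths, a number that tends to infinity.

Disjoint paths carry independent data. Therefore $\hat p_w\to p_w(\theta)$ in probability for every $w$, and the criterion (3) at the truth tends to zero. By the triangle inequality,

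$$
\sum_i2^{-i}\min\big\{1,|p_{w_i}(\hat\theta)-p_{w_i}(\theta)|\big\}\to0
$$

in probability. The set $\Theta$ is compact and each $p_w$ is continuous. So $\hat\theta$ approaches the set of models chain-equivalent to $\theta$, and Theorems 1 and 2 give the claims.

*(b)* Along a subsequence, $N_n(\ell)$ is bounded for some $\ell$. Up to isomorphism, there are finitely many oriented components with fewer than $\ell$ items and degree at most $D$. Their outcome probabilities form a continuous map from $\mu$ to some $\mathbb R^p$.

The centered distributions on $[-B,B]$ contain a $(p+1)$-dimensional ball. The Borsuk–Ulam theorem gives $\mu\ne\mu'$ with the same image, so the small components have the same law under both.

The remaining components contain boundedly many comparisons, and every outcome probability is bounded below. The likelihood ratio of the complete data is therefore bounded above and below along the subsequence. No test can have both errors tend to zero. ∎

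### A.6 Proofs for Section 4

**Proof of Corollary 1.** Take a chain with a distinguished item. Record only feature $k$ to its left and only feature $l$ to its right. The resulting probability is $\mathbb E[u(s_k)v(s_l)]$, where $u$ and $v$ are words in the respective outcome operators, applied to $1$.

These functions depend only on the marginal models, which are identified. By Lemma 2, they span dense subspaces of the two marginal $L^2$ spaces. By Cauchy–Schwarz, the expectation is then determined for all square-integrable $u$ and $v$. ∎

**Proof of Corollary 2.** There are finitely many radius-$R$ neighborhoods marked with orders and outcomes. For each one, the posterior is weakly continuous in $\theta$, because the likelihood is continuous and positive.

The true posterior distribution function $F_i$ is continuous, since $\mu$ has no atoms. So the estimated distribution function converges to it uniformly, in probability and uniformly in $i$. Finally, $F_i(s_i)$ is uniform on $[0,1]$. ∎

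**Proof of Corollary 3.** Let $\mu$ have $m$ atoms. By Lemma 2, words in $P_\pm,P_\pm^*$ applied to $1$ span $L^2(\mu)$. Words of length less than $m$ suffice, because the dimension of their span grows until it stabilizes. Choose $m$ of them with the largest estimated Gram determinant. With probability tending to one, they give a basis.

Their Gram matrix, and the inner products defining $1$ and $P_\pm$ in this basis, are chain probabilities. They are estimated with error $O_P(n^{-1/2})$, since a connected design has order $n$ disjoint paths of each fixed length. After orthonormalizing, proceed as follows.

1. Compute $\beta=\log(\operatorname{tr}P_+/\operatorname{tr}P_-)$, using (2).
2. Compute $M$ and $M^X$ from (7).
3. Take the least singular vector of $Z\mapsto ZM-M^XZ$ on symmetric matrices, with positive trace. At the truth this is a multiple of $X$, and the zero singular value has multiplicity one.
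4. Diagonalize $Z$. Its eigenvalues give the atoms up to translation, and the squared coordinates of $1$ give their masses. Center the atoms. The matrix of $M$ in this basis gives the gate.

The eigenvalues of $X$ are distinct, so every step is smooth near the truth. The rate is therefore preserved. ∎

**Proof of Proposition 1.**

*(a)* We have $P_\pm=\frac g2(J\pm H)$, where $H$ has kernel $\tanh(\Delta/2)$. Let $\mu$ have two atoms at distance $\delta$, with masses $p$ and $1-p$. In an orthonormal basis whose first vector is $1$,

$$
H=\sqrt\tau\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \tau=p(1-p)\tanh^2(\delta/2).
$$

So the chain probabilities depend on $\mu$ only through $\tau$. Fix $\tau\in(0,\frac14)$ and let $\delta\to\infty$. The variance $p(1-p)\delta^2$ diverges.

*(b)* Take $a=\cosh\beta=10$ and atoms $-\delta,0,\delta$ with $\cosh\delta=5$. As a function of the gap,

$$
M(0)=\tfrac1{121},\qquad M(\delta)=\tfrac1{45},\qquad M(2\delta)=\tfrac{49}{3481}.
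$$

Put $u_1=u_3=\sqrt{M(2\delta)}$ and $u_2=M(\delta)/u_1$. Then $u_iu_j$ equals the kernel off the diagonal, and $u_i^2>M(0)$ for each $i$. Choose masses proportional to $1/(u_i^2-M(0))$. On $L^2(\mu)$, we then have $M=\lambda I+uu^*$ for some $\lambda<0$.

Choose $y\ne0$ orthogonal to $u$ and $X^{-1}u$. Then $My=M^Xy=\lambda y$, so $Z=X+\varepsilon yy^*$ solves (4) with $A=M$.

For small $\varepsilon$, diagonalize $Z$. Let $\mu'$ be the centered spectral distribution of $\log Z$ at the vector $1$. Identify $L^2(\mu)$ with $L^2(\mu')$ by the resulting unitary, which fixes $1$. The operator $M$ becomes a symmetric kernel $M'$ close to the original one. Hence $g'=M'\cdot(\cosh\Delta+\cosh\beta)$ takes values in $(0,1)$ on the new atoms, and it extends to a continuous symmetric gate.

By (2) and (4), the new model has the same outcome operators as the old one, so the two are chain-equivalent. Finally, $\operatorname{tr}Z$ and $\det Z$ are nonconstant affine functions of $\varepsilon$. Thus the scale-invariant quantity $(\operatorname{tr}Z)^3/\det Z$ is not constant, and $\mu'\ne\mu$ for some small $\varepsilon$. ∎
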